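# Distributed Frequency Control with Transient Line and Frequency Limits: Near-Optimal Peak Violation in the Linearized Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Liu, Low, Zhao and Mei gave a distributed frequency controller that respects capacity limits at all times, but meets tie-line limits only at equilibrium. We treat tie-line limits and frequency bands during the transient as well. The setting is their linearized model, with known parameters and a constant load for which the dispatch problem is feasible. We construct a time-invariant Lipschitz controller with neighbor-to-neighbor communication that keeps the capacity limits and converges to the exact optimal dispatch. Given $\varepsilon>0$ and a bound on the initial state, one tuning has two further properties for all feasible loads. If some centralized control that knows the load can keep the line and frequency limits with margin $\varepsilon$, the controller never violates them. Otherwise its peak violation is within $\varepsilon$ of the smallest possible. An example shows that $\varepsilon$ cannot be zero for continuous controllers that learn remote loads only through state variables. The gains needed for the transient guarantee are not explicit.

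## I. Introduction

In [1], the control areas of a power system cooperate to rebalance power at least cost after a load change. The main result, [1, Theorem 4], states that the closed loop converges to an optimal equilibrium, while generation and controllable load stay within capacity throughout. Tie-line limits are guaranteed only in the limit, and frequency excursions are not constrained.

Convergence alone does not protect a line that is overloaded on the way to equilibrium. On the other hand, some loads admit a feasible dispatch and still force a transient overload (Section IV). The natural goal is therefore to keep the limits whenever they can be kept, and otherwise to violate them as little as possible.

Line limits at equilibrium are also treated in [2]. Convergence rates and delays for related controllers are studied in [3], [4]. Transient frequency bounds are enforced in [5], [6]. Safe feedback optimization [7] keeps state constraints on a subset defined by high-order barrier functions. The multi-agent design in [8] starts from a set certified by Lyapunov functions and solves a network-wide quadratic program at each instant.

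The closest work is in predictive control. In [9], transient constraints in economic dispatch are handled by running distributed dual iterations to a stopping condition at each sampling time. In [10], the optimizer is embedded in a differential equation. There the constraints hold up to a tolerance, for a strictly admissible reference, under a constraint qualification and a suitable initialization. To our knowledge, no earlier neighbor-to-neighbor controller in differential-equation form has been shown to approach the best possible transient for every feasible load.

Two difficulties arise. The areas must act before they agree on a response. Also, a congested optimum lies on the boundary of the constraint set, so arbitrarily small computational errors can cause a violation. Our controller overcomes both and has the following features.

1. *Control goals:* for every feasible load, it restores the nominal frequency and reaches the exact optimal dispatch on any connected network. This needs no time-scale separation (Theorem 1).
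2. *Constraints:* capacity limits always hold. With suitable gains and initial states in a prescribed bounded set, the peak violation of line and frequency limits is at most $\max\{0,\Lambda^*+\varepsilon\}$. Here $\Lambda^*$ is the best achievable signed peak violation (Theorem 2).
3. *Communication:* only neighbors exchange data, continuously and without delay. The vector field is explicit, with no inner optimization loop.
4. *Measurement:* as in [1], each area recovers its own load from its swing equation.

The controller differs from that of [1] and has more states. It builds on several known ideas: virtual angles [2], shift-invariant trajectory parametrizations [11], the Euler auxiliary system [12], soft constraints for stable plants [13], and the Chambolle–Pock step [14] in the proximal form of [15].

Section II gives the model. Section III presents the controller and the results. Section IV studies a two-area example, and Section V concludes. The main proofs are in the appendices.

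## II. Network Model

The areas and tie lines form a connected directed graph $(N,E)$ with node-by-line incidence matrix $C$. Let $\tilde\theta$ be the angle differences, $\omega$ the frequency deviations and $p$ the constant uncontrollable load. Collect generation and controllable load in $P=(P^g,P^l)$, and put $JP:=P^g-P^l$. The model of [1] is

$$
\dot{\tilde\theta}=C^T\omega,\qquad M\dot\omega=JP-p-D\omega-CB\tilde\theta,\qquad T\dot P=u-P. \tag{1}
$$

The matrices $M,D,B,T$ are positive and diagonal. The local droop term of [1] is absorbed into the command $u$.

Write $x=(\tilde\theta,\omega,P)$ and $Hx=(\tilde\theta,\omega)$, and abbreviate (1) as

$$\dot x=F(x,u)=Ax+A_uu+A_pp.$$

Physical states lie in $\mathcal S:=\{x:\tilde\theta\in\operatorname{range}C^T\}$. The map $F$ takes values in $\mathcal S$ even when $x\notin\mathcal S$. The set of steady states is $\mathcal E:=\{x\in\mathcal S:F(x,P)=0\}$.

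The operational constraints are the compact boxes

$$
X=\{\underline P\le P\le\overline P\},\qquad Y=\{\underline\theta\le\tilde\theta\le\overline\theta,\ -\overline\omega\le\omega\le\overline\omega\},\qquad Z=Y\times X .
$$

**A1:** $\underline P<0<\overline P$, $\ \underline\theta\le0\le\overline\theta$ and $\overline\omega>0$.

The *slack* of a point in a box is its smallest distance to an endpoint in any coordinate. The box $Z^\delta$ is obtained by moving each endpoint of $Z$ inward by $\delta$, stopping at the midpoint if necessary. We define $X^\delta$ likewise. Euclidean norm and projection are denoted by $|\cdot|$ and $\Pi$.

## III. Controller Design with Transient Constraints

### A. Control goals

Let $y=(x,\phi)$, where $\phi\in\mathbb R^N$ is a vector of virtual angles. Write $Gy=h$ for the system

$$
C^T\omega=0,\qquad JP-D\omega-CB\tilde\theta=p,\qquad \tilde\theta-C^T\phi=0 .
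$$

Thus $x\in\mathcal E$ if and only if $Gy=h$ for some $\phi$. Put $Z_0:=Z\cap\{\omega=0\}$. The network balance problem of [1] has the same optimal physical state as

$$
\text{NBO:}\quad \min\ f(y):=\sum_j\Big(\frac{\alpha_j}{2}(P^g_j)^2+\frac{\beta_j}{2}(P^l_j)^2\Big)\quad\text{s.t.}\quad Gy=h,\ x\in Z_0, \tag{2}
$$

where $\alpha_j,\beta_j>0$.

**A2:** Problem (2) is feasible.

The optimal state $x^*$ is unique, because strict convexity determines $P$, and $P$ determines $\tilde\theta$. The loads satisfying A2 form a bounded set.

For the transient, define the signed violation

$$
\Lambda(x):=\max_{(i,j)\in E,\ l\in N}\max\{\tilde\theta_{ij}-\overline\theta_{ij},\ \underline\theta_{ij}-\tilde\theta_{ij},\ |\omega_l|-\overline\omega_l\}.
$$

It is convex and 1-Lipschitz in the maximum norm, and $\Lambda(x)\le0$ exactly when $Hx\in Y$. Our benchmark is

$$
\Lambda^*=\Lambda^*(x(0),p):=\inf_{u}\ \sup_{t\ge0}\Lambda(x(t)), \tag{3}
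$$

where the infimum is over all measurable $u:[0,\infty)\to X$. These controls may use the whole model, state and load from time zero. They need not restore frequency or minimize cost.

### B. Distributed controller

Each line variable is assigned to the tail of its line. A subscript $j$ selects the components assigned to area $j$.

**Target.** This part has a dispatch state $w=(y,\lambda)$ with $y=(x^d,\phi)$, a reserve state $y^r=(x^r,\phi^r)$, and a vector $\sigma\in\mathbb R^N$. Define $w^+=(y^+,\lambda^+)$ by

$$
y^+=\mathop{\arg\min}_{\hat y\in Z_0\times\mathbb R^N}\Big\{f(\hat y)+\lambda^TG\hat y+\frac{|\hat y-y|^2}{2\gamma}\Big\},\qquad
\lambda^+=\lambda+\gamma\big(G(2y^+-y)-h\big).
$$

The minimization is separable, so each entry of $y^+$ is an affine expression clipped to an interval. With $g_j:=\|(w^+-w)_j\|_1$, set

$$\dot w=\kappa_0(w^+-w), \tag{4a}$$

$$\dot y^r=\kappa_0\Big(\Pi_{Z^\delta\times\mathbb R^N}\big(y^r-\gamma^2G^T(Gy^r-h)\big)-y^r\Big), \tag{4b}$$

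$$\dot\sigma=-a^2\sigma-\kappa_0CC^T\sigma+g, \tag{4c}$$

$$\tau_j=(1-\mu_j)x^d_j+\mu_jx^r_j,\qquad \mu_j=\min\{1,a\sigma_j\}. \tag{4d}$$

**Plan.** Fix an integer $\nu\ge2$ and put

$$K=\nu^2,\qquad \nu_k=\nu\ \ (0\le k<K),\qquad \nu_K=1/\nu .$$

The plan $\pi$ consists of $u_0$ and the triples $\xi_k=(x_k,z_k,u_k)$, $1\le k\le K$. It ranges over the box $\Omega$ defined by $u_k\in X$ and $z_k\in Y$, with $x_k$ free. At the two ends we set

$$x_0:=x\ \text{(the measured state)},\qquad x_{K+1}=(z_{K+1},u_{K+1}):=\tau .$$

The residuals are

$$
r_k=\nu_k(x_{k+1}-x_k)-F(x_k,u_k)\quad(0\le k\le K),\qquad d_k=Hx_k-z_k\quad(1\le k\le K).
$$

A plan in $\Omega$ is *exact* if all its residuals vanish.

Let $\psi:\mathbb R\to\mathbb R$ be even and $C^2$, with $\psi(0)=0$ and $\psi''$ between two positive constants. On a vector, $\psi$ denotes the sum over its entries. With $n_k=k\nu/\nu_k$, define

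$$
V(x)=\tfrac12\tilde\theta^TB\tilde\theta+\tfrac12\omega^TM\omega+b\,\omega^TMCB\tilde\theta+\tfrac1{2b}P^TTP,
$$

$$
W=\rho\Big(b_0V(r_0)+\tfrac12\sum_{k=1}^Kn_k|r_k|^2\Big)+\sum_{k=1}^Kn_k\psi(d_k). \tag{5}
$$

The *shift* $S(\pi,\tau)$ has $u_0$-component $\nu(u_1-u_0)$ and $\xi_k$-component $\nu_k(\xi_{k+1}-\xi_k)$. The control law is

$$
\dot\pi=S(\pi,\tau)+\kappa v,\qquad v=\Pi_\Omega(\pi-\nabla_\pi W)-\pi,\qquad u=u_0. \tag{6}
$$

The constants $\gamma,\delta,a,b,b_0,\rho,\kappa,\kappa_0$ are positive.

**Remark 1 (Implementation).** Every coupling between areas passes through $C$ or $C^T$. Two successive exchanges between neighbors suffice to evaluate (4) and (6): first the states, then $y^+$ and the residuals. The load $p_j$ is needed only in area $j$, where it is recovered from (1) as in [1, Remark 3]. The common constants are chosen offline from the network data.

### C. Design rationale

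An exact plan is an Euler trajectory from $x$ to $\tau$. For a fixed target in $\mathcal E\cap Z$, the shift preserves exactness, and the plant then obeys $H\dot x=\nu(z_1-Hx)$. Since $z_1\in Y$, finitely many box constraints protect the plant at all times. The term $\kappa v$ repairs an inexact plan. The long last step makes even boundary targets reachable.

The dispatch state converges only asymptotically, and its error disturbs the plan. For this reason (4d) mixes in a steady state with positive slack. With suitable gains, the mixing weight dominates the remaining error, yet tends to zero.

### D. Optimality and asymptotic stability

**A3:** Initially $x\in\mathcal S$, $P\in X$, $x^d\in Z_0$, $x^r\in Z^\delta$, $\sigma\ge0$ and $\pi\in\Omega$.

**A4:** $\gamma\|G\|<1$, and $b,b_0$ are below the thresholds of Lemma A.3.

The conditions in A3 on the controller are local and do not involve the load. In particular, no exact initial plan is required.

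**Theorem 1.** *Suppose A1–A4 hold. The closed loop (1), (4), (6) has a unique solution on $[0,\infty)$, and $P(t),u(t)\in X$ for all $t$. The solution converges exponentially to an equilibrium whose physical state is $x^*$. The constants in this convergence may depend on the load and the initial state.*

In this theorem $\kappa,\kappa_0,a,\delta,\rho$ are arbitrary positive numbers.

### E. Constraints during the transient

The following is our main result.

**Theorem 2.** *Suppose A1 holds, and let $0<\varepsilon\le1$ and $L\ge1$. There is a choice of $\psi$ and of the parameters, satisfying A4, with the following property. For every load satisfying A2, and every initial closed-loop state satisfying A3 with entries in $[-L,L]$,*

$$
\sup_{t\ge0}\Lambda(x(t))\le\max\{0,\ \Lambda^*(x(0),p)+\varepsilon\}. \tag{7}
$$

*The controller has $O(\varepsilon^{-2})$ states per area and per line, with a constant depending only on the network data and $L$.*

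Thus, when $\Lambda^*\le-\varepsilon$, the line, frequency and capacity limits all hold exactly at every time. By Theorem 1 the state still converges to $x^*$, even if lines are congested and units are saturated there.

The restriction $u\in X$ in the benchmark can be removed. Let $\Lambda^{**}$ be the infimum in (3) over all locally integrable commands that keep $P(t)\in X$.

**Corollary 3.** *Under the hypotheses of Theorem 2, design the controller with $T$ replaced by $t_0I$, for a sufficiently small $t_0>0$, and apply $u=P+T(u_0-P)/t_0$. For suitable parameters, $P(t)\in X$ for all $t$, $x(t)\to x^*$, and (7) holds with $\Lambda^{**}$ in place of $\Lambda^*$.*

In the corollary the command may leave $X$, and the bound on the number of states is not asserted. Theorem 1 is proved in Appendix A. Theorem 2 and Corollary 3 are proved in Appendix B.

## IV. Case Study

Take two areas joined by the line $1\to2$, with $M_j=1$, $D_j=2$, $B=1/2$ and $T=I$. All capacity limits are $\pm1/2$, and $\overline\theta=-\underline\theta=3/e-1$. Let $x(0)=0$ and $p=(0,p_2)$ with $|p_2|\le2$. Choose the frequency bands so wide that they never determine $\Lambda$.

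**Theorem 4.** *In this network:*

1. *A2 holds for $|p_2|\le1+\overline\theta/2$. We have $\Lambda^*<0$ for $|p_2|<1$, and $\Lambda^*>0$ for $|p_2|>1$.*
2. *Consider any controller whose command lies in $X$ and is continuous in $(t,p_2)$. If the command of area 1 at $t=0$ does not depend on $p_2$, then the line limit is violated for some $|p_2|<1$.*

So A2 does not imply that the transient limits can be kept. Moreover, (7) with $\varepsilon=0$ fails for every Lipschitz controller with commands in $X$ and a fixed initial state, if $p_2$ reaches the command of area 1 only through state variables.

*Proof.* Area 2 can supply or absorb one unit, and the line can carry $\overline\theta/2$. This gives A2.

Put $\eta=(Ju)_2-(Ju)_1\in[-2,2]$. Subtracting the swing equations gives

$$\ddot{\tilde\theta}+2\dot{\tilde\theta}+\tilde\theta=p_2-(JP)_2+(JP)_1 .$$

Solving this together with the actuator equations yields

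$$
\tilde\theta(1)=\overline\theta+(p_2-1)\Big(1-\frac2e\Big)+\frac12\int_0^1(1-t)^2e^{t-1}\big(2-\eta(t)\big)\,dt. \tag{8}
$$

Hence $\Lambda^*>0$ for $p_2>1$, and by symmetry for $p_2<-1$.

For $p_2=1$, take $\eta=2$ on $[0,1]$ and $\eta=1$ afterwards. On $[0,1]$, $\tilde\theta=e^{-t}(1+t+t^2)-1$ increases from $0$ to $\overline\theta$. Afterwards,

$$\tilde\theta(1+t)=e^{-t}\big(\overline\theta(1+t)-(\tfrac12-\tfrac1e)t^2\big).$$

This lies in $[-\overline\theta,\overline\theta]$, because $(\frac12-\frac1e)4e^{-2}<0.08<\overline\theta$. Scaling the control by $p_2$ gives $\Lambda^*\le-(1-|p_2|)\overline\theta$ for $|p_2|<1$.

Now suppose a controller as in part 2 keeps the limit for all $|p_2|<1$. By continuity and (8), at $p_2=1$ it has $\eta\equiv2$ on $[0,1]$, so $(Ju)_1(0)=-1$. Symmetrically, at $p_2=-1$ it has $(Ju)_1(0)=1$. This is a contradiction. ∎

## V. Concluding Remarks

In the model of [1], communication between neighbors suffices to combine exact optimal dispatch with a peak violation arbitrarily close to the best possible. There is no violation at all when the limits can be kept with the prescribed margin.

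The result relies on an exact linear model and on communication without delay. The gains in Theorem 2 involve polyhedral error-bound constants and may be very large. We do not claim that the gains or the number of states are optimal.

## Appendix A. Proof of Theorem 1

Let $L$ bound the entries of the initial state. The symbols $c,\bar c$ denote positive constants that may change from line to line, and $\lesssim$, $\gtrsim$, $O(\cdot)$ hide such constants. Unless stated otherwise, they may depend on the network data and on $L,\gamma,\delta,\nu,b,b_0,\rho,\psi$. They do **not** depend on $t$, $p$, the initial state, or $\kappa,a,\kappa_0$.

We use two classical facts.

- *Hoffman [16].* The distance to the solution set of a consistent system of linear equations and inequalities is at most a constant times the violation. The constant depends only on the coefficient matrix.
- *Robinson [17].* If a continuous piecewise affine map $R$ has a zero, then $\operatorname{dist}(w,R^{-1}(0))\le c_R|R(w)|$ whenever $|R(w)|$ is sufficiently small.

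The conditions in A3 define a closed convex set on which the closed-loop vector field is globally Lipschitz. On this set $\tau\in Z$, and the field points inward or is tangent at each face. Hence solutions exist uniquely for all $t\ge0$ and remain in the set.

**Lemma A.1.** *Let $\Psi(\pi)=\Psi_0(Q\pi-q)$, where $\Psi_0$ is $C^2$, has minimum value $0$ at $0$, and has Hessian between two positive multiples of $I$. Let $\pi,\hat\pi$ lie in a closed, possibly unbounded box $\Omega$, and put $v=\Pi_\Omega(\pi-\nabla\Psi(\pi))-\pi$. Then:*

1. *$\nabla\Psi^Tv\le-|v|^2$ and $|v|\le|\nabla\Psi|\lesssim\sqrt\Psi$.*
2. *$\Psi(\pi)-\Psi(\hat\pi)\le|v|\,(|\nabla\Psi|+|\pi-\hat\pi|)$.*
3. *If $\Psi$ has a zero in $\Omega$, the nearest one is within $O(\sqrt\Psi)$ of $\pi$, and $\Psi\lesssim|v|^2$.*

*The constants do not depend on $q$.*

*Proof.* The projection satisfies $(\nabla\Psi+v)^T(\pi+v-\hat\pi)\le0$. Taking $\hat\pi=\pi$ and using the Hessian bounds gives part 1. Combining the same inequality with $\Psi(\pi)-\Psi(\hat\pi)\le\nabla\Psi^T(\pi-\hat\pi)$ gives part 2. Hoffman's bound gives the distance in part 3, and part 2 then gives $\Psi\lesssim|v|\sqrt\Psi$. ∎

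Let $\bar g$ and $\bar\sigma$ be the means of the entries of $g$ and $\sigma$.

**Lemma A.2.** *Suppose A1–A3 hold and $\gamma\|G\|<1$. Then:*

1. *$w$ and $y^r$ converge exponentially. Also $\sigma\to0$ and $\tau\to x^*$ exponentially. No uniformity is asserted in this part.*
2. *$\bar g(t)\lesssim\bar g(s)$ for $s\le t$, and $\bar g(t)\lesssim(\kappa_0t)^{-1/2}$.*
3. *$|x^d-x^*|\lesssim\bar g$.*

*Proof.* Let $\mathcal N$ be the normal cone of $Z_0\times\mathbb R^N$. The definition of $w^+$ is equivalent to

$$
0\in\begin{pmatrix}\nabla f(y^+)+\mathcal N(y^+)+G^T\lambda^+\\ h-Gy^+\end{pmatrix}+\Theta(w^+-w),\qquad
\Theta=\begin{pmatrix}I/\gamma&-G^T\\-G&I/\gamma\end{pmatrix}\succ0. \tag{A.1}
$$

The first term is monotone in $w^+$. Hence $w\mapsto w^+$ is nonexpansive in the $\Theta$-norm. It is piecewise affine, and its fixed points are the KKT points of (2), which exist by A2. For any fixed point $w^*$,

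$$
\frac{d}{dt}\|w-w^*\|_\Theta^2\le-\kappa_0\|w^+-w\|_\Theta^2. \tag{A.2}
$$

The flow (4a) is also nonexpansive. Comparing a solution with its time shifts shows that $\|w^+-w\|_\Theta$ is nonincreasing. By (A.2), it is at most $\|w(0)-w^*\|_\Theta/\sqrt{\kappa_0t}$.

The pairs $(w^*,p)$ form a finite union of polyhedra. Hoffman's bound on each of them provides a fixed point with $|w^*|\lesssim1+|p|\lesssim1$. Since $\bar g$ is comparable to $\|w^+-w\|_\Theta$, part 2 follows.

For large $t$, Robinson's bound and (A.2) make the distance to the fixed points decay exponentially. So does $|\dot w|$, and $w$ converges exponentially to a fixed point.

The same argument applies to (4b) in the Euclidean norm. Its projected gradient map is nonexpansive and piecewise affine. It has a fixed point because $|Gy-h|^2$ attains its minimum on a nonempty polyhedron. Equations (4c) and (4d) now give part 1.

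For part 3, (A.1) says that $y^+$ solves (2) with a linear term added to the cost and with $h$ changed, both by $O(\bar g)$. Such a problem is solvable exactly when it is feasible and the $\phi$-part of the linear term sums to zero. These perturbations form a convex set.

The $x$-part of the solution is unique, as it is for (2). By the KKT conditions, its graph is a finite union of polyhedra. It is therefore affine on each of finitely many closed polyhedra covering a convex domain, and hence Lipschitz. Thus the $x$-part of $y^+$ is within $O(\bar g)$ of $x^*$. Finally, $|y-y^+|\lesssim\bar g$. ∎

For a $C^1$ curve $\tau^\circ(t)\in\mathcal E$, let $W^\circ$ and $v^\circ$ be $W$ and $v$ evaluated with $\tau^\circ$ in place of $\tau$. Put

$$U=\sqrt{W^\circ},\qquad \Delta=|\tau-\tau^\circ|+|\dot\tau^\circ| .$$

The function $U$ is locally Lipschitz in time. Inequalities for $\dot U$ are understood almost everywhere.

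**Lemma A.3.** *The matrix $A$ is Hurwitz on $\mathcal S$. Let $b$ be small enough in terms of the network, and $b_0$ small enough in terms of the network, $b$ and $\nu$. Then $V$ is positive definite, and along the closed loop*

$$
\dot W^\circ\le-cW^\circ-\kappa|v^\circ|^2+\bar c\,(1+\kappa)\,\Delta\,U. \tag{A.3}
$$

*Proof.* For small $b$, $V$ is positive definite. With $\chi=CB\tilde\theta$,

$$
\nabla V^TAx=-\omega^TD\omega+\omega^TJP-b|\chi|^2+b\chi^T(JP-D\omega)+b\,\omega^TMCBC^T\omega-|P|^2/b .
$$

We have $\omega^TJP\le b|\omega|^2+|P|^2/(2b)$ and $2\chi^T(JP-D\omega)\le|\chi|^2+|JP-D\omega|^2$. So for small $b$ the expression is negative definite in $(\chi,\omega,P)$. On $\mathcal S$, $\chi=0$ implies $\tilde\theta=0$. Hence, for all $x$,

$$
\nabla V(x)^TAx\le-c|x|^2+\bar c\operatorname{dist}(x,\mathcal S)^2. \tag{A.4}
$$

In particular, $A$ is Hurwitz on $\mathcal S$.

In the rest of the proof, residuals are taken with respect to $\tau^\circ$. First differentiate them along the *nominal motion*

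$$\dot x=F(x,u_0),\qquad \dot\pi=S(\pi,\tau^\circ),\qquad \dot\tau^\circ=0 .$$

Write $F_k=F(x_k,u_k)$, and set $r_{K+1}=0$ and $d_{K+1}=0$. Since $\tau^\circ\in\mathcal E$, we have $F_{K+1}=0$. Thus $\dot x_k=F_k+r_k$ for $1\le k\le K+1$, and $\dot F_k=\nu_k(F_{k+1}-F_k)$ for $1\le k\le K$.

At index zero, $\dot x_0=F_0=\nu(x_1-x_0)-r_0$, so $\dot F_0=\nu(F_1-F_0)-Ar_0$. Substitution gives

$$
\dot r_0=Ar_0+\nu r_1,\qquad \dot r_k=\nu_k(r_{k+1}-r_k),\qquad \dot d_k=\nu_k(d_{k+1}-d_k)\quad(1\le k\le K).
$$

By convexity and summation by parts,

$$
\frac{d}{dt}\sum_{k=1}^Kn_k\psi(d_k)\le\nu\sum_{k=1}^Kk\big(\psi(d_{k+1})-\psi(d_k)\big)=-\nu\sum_{k=1}^K\psi(d_k).
$$

The same holds with $|r_k|^2/2$ in place of $\psi(d_k)$.

Next,

$$\sum_{k=0}^K r_k/\nu_k=\tau^\circ-x-\sum_{k=0}^KF_k/\nu_k\in\mathcal S ,$$

so $\operatorname{dist}(r_0,\mathcal S)\lesssim\sum_{k\ge1}|r_k|$. By (A.4),

$$\frac d{dt}V(r_0)\le-c|r_0|^2+\bar c\sum_{k\ge1}|r_k|^2,$$

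with constants depending only on the network, $b$ and $\nu$. For small $b_0$, the nominal motion therefore contributes at most $-cW^\circ$ to $\dot W^\circ$.

The actual motion adds $\kappa v^\circ+O((1+\kappa)\Delta)$ to $\dot\pi$, and it moves $\tau^\circ$ at speed at most $\Delta$. The gradients of $W^\circ$ are $O(U)$. Lemma A.1(1) now gives (A.3). ∎

*Proof of Theorem 1.* Existence, uniqueness and the capacity limits were shown above. Take $\tau^\circ=x^*$. By Lemma A.2, $\Delta$ decays exponentially. By (A.3) so does $U$, and hence so does $|v|\lesssim U+\Delta$.

The deviation of $\pi$ from the constant plan at $x^*$ therefore solves a triangular linear system with diagonal entries $-\nu_k$ and exponentially decaying input. It tends to zero exponentially, and in particular $u_0\to P^*$. Since $A$ is Hurwitz on $\mathcal S$, $x\to x^*$ exponentially. The other states converge by Lemma A.2, and the limit is an equilibrium by continuity. ∎

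## Appendix B. Proofs of Theorem 2 and Corollary 3

The input directions of (1) span the $P$-coordinates. Applying $A$ once adds all $\omega$-coordinates, and applying it again adds $\operatorname{range}C^T$. Hence, with $\Phi=I+A/\nu$,

$$
\operatorname{range}[A_u,\ AA_u,\ A^2A_u]=\operatorname{range}[A_u,\ \Phi A_u,\ \Phi^2A_u]=\mathcal S. \tag{B.1}
$$

The first lemma shows that finite plans lose little against arbitrary controls.

**Lemma B.1.** *There are $c_1\in(0,1)$ and $c_2\ge2$, depending only on the network data and $L$, with the following property. Let $0<\varepsilon_1\le1$, $\delta=c_1\varepsilon_1$ and $\nu\ge c_2/\varepsilon_1$. For every $x(0)$ and $p$ as in Theorem 2:*

1. *Some $x^e\in\mathcal E$ has $\Lambda(x^e)\le\Lambda^*+\varepsilon_1$, and its $P$-part has slack at least $\delta$ in $X$.*
2. *For every target $\tau\in\mathcal E\cap Z$, there are uniformly bounded $x_k,u_k$, $0\le k\le K$, with $x_0=x(0)$ and all $r_k=0$. They satisfy $\Lambda(x_k)\le\Lambda^*+\varepsilon_1$, and each $u_k$ has slack at least $\delta$ in $X$.*

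*Proof.* In this proof, constants depend only on the network data and $L$, and matrices act on $\mathcal S$. All trajectories with commands in $X$ are uniformly bounded and Lipschitz.

Choose a control with peak at most $\Lambda^*+\varepsilon_1/3$, and project it onto $X^{2\delta}$. By stability, the trajectory moves by $O(\delta)$. For small $c_1$, the new pair $(x,u)$ satisfies $\Lambda(x(t))\le\Lambda^*+2\varepsilon_1/3$, and $u(t)$ has slack at least $2\delta$.

Let $(x^e,u^e)$ be a limit point of its averages over $[0,t]$ as $t\to\infty$. Since $x$ is bounded and $F$ is affine, $F(x^e,u^e)=0$. Thus $P^e=u^e$, and convexity gives part 1.

On $[0,\nu]$ define

$$(x',u')=(1-t/\nu)(x,u)+(t/\nu)(x^e,u^e).$$

This pair obeys the same bounds as $(x,u)$, and $\dot x'=F(x',u')+O(1/\nu)$.

For $k<K$, let $u_k$ be the mean of $u'$ on $[k/\nu,(k+1)/\nu]$. Define $x_{k+1}=x_k+F(x_k,u_k)/\nu$, starting from $x_0=x(0)$. The samples $x'(k/\nu)$ satisfy this recursion with errors in $\mathcal S$ of size $O(\nu^{-2})$. For large $\nu$, (A.4) gives $\|\Phi^k\|\lesssim e^{-ck/\nu}$. Therefore

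$$x_k=x'(k/\nu)+O(1/\nu),\qquad x_K=x^e+O(1/\nu).$$

Put $u_K=u^e$. The remaining equation $r_K=0$ holds if

$$x_K=x^e+(I+\nu A)^{-1}(\tau-x^e).$$

This point is also $x^e+O(1/\nu)$, because $A$ is invertible on $\mathcal S$. So it suffices to move $x_K$ by a vector $\zeta\in\mathcal S$ of size $O(1/\nu)$.

As $\nu\to\infty$, the matrices

$$\Gamma_\nu=\nu^{-1}\sum_{i=0}^{\nu-1}\Phi^iA_u(\Phi^iA_u)^T$$

converge to the controllability Gramian on $[0,1]$, which is positive definite by (B.1). Add $(\Phi^iA_u)^T\Gamma_\nu^{-1}\zeta$ to $u_{K-1-i}$ for $0\le i<\nu$. This moves $x_K$ by $\zeta$ and changes every state and input by $O(1/\nu)$. A large $c_2$ gives part 2. ∎

For $\tau\in\mathcal E\cap Z$, let $\mathcal F(\tau)$ be the set of $x\in\mathcal S$ with $Hx\in Y$ that admit an exact plan to $\tau$. It contains $\tau$.

Projections of polyhedra are polyhedra. Hence there is a fixed finite family of affine functions $q_i(x,\tau,p)$ such that

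$$\mathcal F(\tau)=\{x\in\mathcal S:\ q_i(x,\tau,p)\ge0\ \text{for all } i\}.$$

Inequalities that do not depend on $x\in\mathcal S$ hold automatically and are discarded. We normalize the others so that their gradients along $\mathcal S$ have unit length.

**Lemma B.2.** *Let $\tau\in\mathcal E\cap Z$, and consider an exact plan from $x_0\in\mathcal F(\tau)$.*

1. *If $(Hx_k,u_k)$ has slack at least $\ell\ge0$ in $Z$ for $k=0,1,2$, then $q_i(x_0,\tau,p)\ge c\ell$ for all $i$.*
2. *If the same holds for $k=1,2,3$, then $q_i(x_1,\tau,p)\ge c\ell$ for all $i$.*

*Proof.* By (B.1), a change of $x_0$ within $\mathcal S$ can be cancelled at $x_3$ by changes of comparable size in $u_0,u_1,u_2$. Therefore $\mathcal F(\tau)$ contains the ball in $\mathcal S$ of radius $c\ell$ about $x_0$. This is part 1.

For part 2, consider the sequence

$$\xi_1,\ \dots,\ \xi_K,\ \ \xi_K+\nu^{-2}(\xi_{K+1}-\xi_K).$$

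It satisfies the box constraints by convexity. Its equations with indices below $K-1$ are inherited, and its equation $K-1$ is the old equation $K$. Its equation $K$ is the old equation $K$ multiplied by $1-\nu^{-2}$. So it is an exact plan from $x_1$, and part 1 applies. ∎

*Proof of Theorem 2.*

**Step 1: Parameters.** Put $\varepsilon_1=\varepsilon/6$, $\delta=c_1\varepsilon_1$ and $\nu=\lceil c_2/\varepsilon_1\rceil$. Then $K=O(\varepsilon^{-2})$. Choose $\gamma,b,b_0$ to satisfy A4.

Set $\Lambda_1=\max\{0,\Lambda^*\}+\varepsilon_1$. Let $\Lambda_2$ be an upper bound for $\Lambda_1+\varepsilon_1$ over all admissible data. Put $\bar n=(|E|+|N|)\sum_kn_k\ge2$, and choose $m>0$ with $\cosh(m\varepsilon_1)\ge\bar n$.

Let $\psi(s)=\cosh(ms)-1$ for $|s|\le\Lambda_2$, continued with constant second derivative. Since $\cosh(s+s')\ge\cosh s\cosh s'$ for $s,s'\ge0$,

$$
\bar n\,\psi(\Lambda_1)+1\le\psi(\Lambda_1+\varepsilon_1). \tag{B.2}
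$$

Choose $\rho$ so large that $\rho b_0V(r)\le\psi(\Lambda_2)$ implies $|r|\le\varepsilon_1$.

The remaining parameters will be chosen in this order: $\kappa\ge1$ large, $a\le\kappa^{-2}$ small, and $\kappa_0\ge a^{-2}$ large.

Averaging (4c) gives $\dot{\bar\sigma}=-a^2\bar\sigma+\bar g$. By Lemma A.2(2) and the bound $\int_0^te^{-a^2(t-s)}s^{-1/2}ds\le3/a$,

$$
\bar\sigma(t)\lesssim1,\qquad \bar\sigma(t)\gtrsim\bar g(t)\min\{t,a^{-2}\}. \tag{B.3}
$$

For small $a$ we therefore have $\mu_j=a\sigma_j=O(a)$ at all times. Put $\bar\mu=a\bar\sigma$.

**Step 2: A bound valid for all data.** Take $\tau^\circ=x^*$. Lemma A.2 gives $\Delta\lesssim\bar g+a$, and hence $\kappa\Delta\lesssim\kappa^{-1}(1+t^{-1/2})$. From (A.3) we obtain

$$
U(t)\le U(s)+O(1/\kappa)\quad(t\ge s),\qquad \kappa\int_0^1|v^\circ|^2dt\lesssim1. \tag{B.4}
$$

In particular $U\lesssim1$. The definition of $r_k$ then bounds $x_1,\dots,x_K$ successively, so $|\pi|\lesssim1$. By (B.4) there is also a time $t_1\le\kappa^{-1/2}$ with $|v^\circ(t_1)|\lesssim\kappa^{-1/4}$.

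Let $\hat\pi$ be the sequence of Lemma B.1(2) with target $x^*$, completed by $\hat z_k=\Pi_Y(H\hat x_k)$. Since $|x(t_1)-x(0)|\lesssim\kappa^{-1/2}$, the value of $W^\circ$ at $\hat\pi$ and $x(t_1)$ is at most $\bar n\psi(\Lambda_1)+O(1/\kappa)$.

Apply Lemma A.1(2) at time $t_1$, and then (B.4) and (B.2). For large $\kappa$ this gives

$$
W^\circ(t)\le\bar n\psi(\Lambda_1)+O(\kappa^{-1/4})\le\psi(\Lambda_1+\varepsilon_1)\qquad(t\ge t_1).
$$

Since $n_1=1$, it follows that $\|d_1\|_\infty\le\Lambda_1+\varepsilon_1$ and $|r_0|\le\varepsilon_1$ for $t\ge t_1$.

The plant satisfies

$$H\dot x=\nu\big(z_1+d_1-Hr_0/\nu-Hx\big),\qquad z_1\in Y .$$

By convexity of $\Lambda$, we get $\Lambda(x(t))\le\max\{\Lambda(x(t_1)),\Lambda_1+2\varepsilon_1\}$ for $t\ge t_1$. On $[0,t_1]$ we have $\Lambda(x(t))\le\Lambda(x(0))+O(\kappa^{-1/2})\le\Lambda_1$, again for large $\kappa$. Thus

$$\sup_t\Lambda(x(t))\le\max\{0,\Lambda^*\}+\varepsilon/2 .$$

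This proves (7) when $\Lambda^*\ge-\varepsilon/2$. From now on assume $\Lambda^*<-\varepsilon/2$. We show that $Hx(t)\in Y$ for all $t$.

**Step 3: The slack of the plan dominates the target error.** By Lemma B.1(1), some point of $\mathcal E$ has slack at least $\delta$ in $Z$. Apply Lemma A.1 to (4b) with $\Psi=\gamma^2|Gy^r-h|^2/2$. It gives $\dot\Psi\le-c\kappa_0\Psi$ and $|\dot y^r|\lesssim\kappa_0\sqrt\Psi$. Hence

$$|x^r(t)-x^r_\infty|\lesssim e^{-c\kappa_0t}\quad\text{for some } x^r_\infty\in\mathcal E\cap Z^\delta .$$

We now use the reference curve

$$\tau^\circ(t)=(1-\bar\mu(t))\,x^*+\bar\mu(t)\,x^r_\infty\in\mathcal E\cap Z .$$

Write $\|\varphi\|_t=\int_0^te^{\nu s}|\varphi(s)|\,ds$. Let $o(1)$ denote a quantity that tends to zero as $\kappa_0\to\infty$ with $a$ fixed, uniformly in $t$ and in the data.

By Lemma A.2(3) and $|\dot{\bar\mu}|\le a^2\bar\mu+a\bar g$,

$$\Delta\lesssim\bar g+|\sigma-\bar\sigma\mathbf 1|+e^{-c\kappa_0t}+a^2\bar\mu .$$

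For $t\ge a^{-2}$, (B.3) gives $\bar g\lesssim a\bar\mu$. On $[0,a^{-2}]$ we use $\bar g\lesssim(\kappa_0t)^{-1/2}$. Together these yield

$$\|\bar g\|_t\le\bar ca\|\bar\mu\|_t+o(1).$$

Since the graph is connected, (4c) gives

$$\tfrac d{dt}|\sigma-\bar\sigma\mathbf 1|\le-c\kappa_0|\sigma-\bar\sigma\mathbf 1|+\bar c\,\bar g .$$

So $\|\sigma-\bar\sigma\mathbf 1\|_t\lesssim(1+\|\bar g\|_t)/\kappa_0$ for large $\kappa_0$. Therefore

$$
\|\Delta\|_t\le\bar c\,a\|\bar\mu\|_t+o(1). \tag{B.5}
$$

Next let $\ell(t)\ge0$ be the smallest slack in $Z$ of $(z_k,u_k)$, $k=1,2,3$. Fix $t\ge3$ and $s\in[t-1,t]$. Since $g\ge0$ and $a\le1$, we have entrywise

$$\sigma(s)\ge e^{-2}\,e^{-\kappa_0(s-t+2)CC^T}\sigma(t-2).$$

For large $\kappa_0$, every entry of this matrix exponential is at least $1/(2|N|)$. Moreover, Lemma A.2(2) and (B.3) give

$$\bar\sigma(t)\le\bar\sigma(t-2)+\bar c\,\bar g(t-2)\lesssim\bar\sigma(t-2).$$

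Hence $\min_j\mu_j(s)\gtrsim\bar\mu(t)$. Since $x^r$ has slack at least $\delta$, the target $\tau(s)$ has slack at least $c\bar\mu(t)$ throughout $[t-1,t]$.

Fix a facet of $Z$, and let $\ell_k\ge0$ be the distance of $(z_k,u_k)$ from it, for $1\le k\le K+1$. The projected point in (6) lies in $\Omega$, so

$$\dot\ell_k\ge\nu_k\ell_{k+1}-(\nu_k+\kappa)\ell_k\qquad(1\le k\le K).$$

Integrate these inequalities from time $t-1$, starting with $k=K$ and working downward. This gives $\ell(t)\ge c_\kappa\bar\mu(t)$ for $t\ge3$. Here $c_\kappa\in(0,1]$ depends on $\kappa$, but not on $a$ or $\kappa_0$. Since $\|\bar\mu\|_3\lesssim a$,

$$
\|\ell\|_t\ge c_\kappa\|\bar\mu\|_t-\bar c\,a\qquad(t\ge0). \tag{B.6}
$$

**Step 4: Exact satisfaction of the limits.** Put $q_i(t)=q_i(x(t),\tau^\circ(t),p)$. Since $\Lambda^*+\varepsilon_1<-\delta$, Lemmas B.1(2) and B.2(1) give $q_i(0)\ge q_*$ for all $i$. The constant $q_*>0$ is independent of the data and of $\kappa,a,\kappa_0$.

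Consider any interval $[0,t]$ on which all $q_i$ are nonnegative. On this interval $x\in\mathcal F(\tau^\circ)$, so $W^\circ$ has a zero in $\Omega$. Lemma A.1(3) and (A.3) give $\dot U\le-c\kappa U+\bar c\kappa\Delta$. Multiplying by $e^{\nu s}$ and integrating, for large $\kappa$ we obtain

$$
\|U\|_t\lesssim\kappa^{-1}+\|\Delta\|_t. \tag{B.7}
$$

At each time in the interval, Lemma A.1(3) also provides an exact plan $\hat\pi$ from $x$ to $\tau^\circ$ with $|\hat\pi-\pi|\lesssim U$. Its entries with indices $1,2,3$ have slack at least $\max\{0,\ell-\bar cU\}$. By Lemma B.2(2),

$$q_i(\hat x_1,\tau^\circ,p)\ge c\ell-\bar cU .$$

Also $\dot x=F(x,\hat u_0)+O(U)=\nu(\hat x_1-x)+O(U)$. Since $q_i$ is affine,

$$\dot q_i\ge-\nu q_i+c\ell-\bar c\,(U+\Delta).$$

Integrating and using (B.5)–(B.7), we get

$$
e^{\nu t}q_i(t)\ge q_*-\frac{\bar c}{\kappa}+(c\,c_\kappa-\bar c\,a)\|\bar\mu\|_t-\bar c\,a-o(1).
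$$

Choose $\kappa$ large enough for the earlier steps and so that $\bar c/\kappa\le q_*/4$. Then choose $a$ small enough for the earlier steps and so that $\bar ca\le\min\{c\,c_\kappa,q_*/4\}$. Finally choose $\kappa_0$ large enough for the earlier steps and so that the $o(1)$ term is at most $q_*/4$. None of these choices depends on the load or the initial state.

We obtain $q_i(t)\ge e^{-\nu t}q_*/4>0$ for all $i$. Hence there is no first time at which some $q_i$ vanishes. So $x(t)\in\mathcal F(\tau^\circ(t))$ for all $t\ge0$, and in particular $Hx(t)\in Y$. This completes the proof of (7). ∎

*Proof of Corollary 3.* The local feedback turns the actuator equation into $t_0\dot P=u_0-P$.

Take any trajectory $x$ of (1) with $P(t)\in X$. Drive the modified plant from the same initial state with $u_0(t)=P(t)$. Its trajectory $x'$ satisfies $P'(t)\in X$ and $P'-P=-t_0\dot P'$. Hence

$$H(x'-x)(t)=-t_0\int_0^t\mathcal K(t-s)\dot P'(s)\,ds,$$

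where $\mathcal K$ is the impulse response of the swing equations from $P$ to $(\tilde\theta,\omega)$. Both $\mathcal K$ and $\dot{\mathcal K}$ decay exponentially, and neither depends on $t_0$. Integration by parts bounds the difference by $O(t_0)$, uniformly in time and in the trajectory.

For small $t_0$, the benchmark (3) of the modified plant is therefore at most $\Lambda^{**}+\varepsilon/2$. Apply Theorems 1 and 2 to that plant with tolerance $\varepsilon/2$. ∎
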